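# Statistical inference for Linear Stochastic Approximation without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for confidence intervals in stochastic approximation with Markovian noise require a trajectory much longer than the mixing time. We show that in well-specified problems the mixing time can be replaced by the number of states. We first prove a Berry–Esseen bound for self-normalized martingales generated by an arbitrary Markov chain on $S$ states. When the sum of squares is of order $n$, the bound is of order $S/\sqrt n$ uniformly over all transition matrices, and this order is attained. We then study the multiplier subsample bootstrap for averaged linear stochastic approximation. Under a local excitation condition, its coverage error is at most $(S^2/n)^{1/10}$ up to logarithmic factors, however slowly the chain mixes. It can fail once $S$ is of order $\sqrt n$. The bootstrap result extends to general state spaces, where uniformly ergodic chains are the case $S=1$. It also holds in regimes where the classical central limit theorem gives the wrong variance.

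## 1 Introduction

Stochastic approximation is often run along one trajectory of a Markov chain $(Z_k)$, as in temporal difference (TD) learning. Linear stochastic approximation (LSA) and its Polyak–Ruppert average [18] are defined by

$$
\theta_k=\theta_{k-1}-\alpha_k\{\mathbf A(Z_k)\theta_{k-1}-\mathbf b(Z_k)\},\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k ,\tag{1}
$$

with deterministic $\theta_0\in\mathbb R^d$. Suppose the chain is ergodic with invariant law $\pi$, and let $\theta^\star$ solve $\pi(\mathbf A)\theta^\star=\pi(\mathbf b)$. Under standard conditions, $\sqrt n(\bar\theta_n-\theta^\star)$ converges to a Gaussian law $\mathcal N(0,\Sigma_\infty)$.

Samsonov, Sheshukova, Moulines and Naumov [19] gave a finite-sample guarantee for inference in this setting. For uniformly ergodic chains, they proved that the multiplier subsample bootstrap (MSB) of [14] is accurate to order $n^{-1/10}$. Their bound contains the term $t_{\rm mix}^2n^{-1/10}$. The mixing time $t_{\rm mix}$ is rarely known, and even on two states it can exceed any given $n$.

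In general some dependence on mixing is unavoidable, because $\theta^\star$ may depend on states that have not been visited. This obstacle disappears in *well-specified* problems, where $\mathbf A(Z_k)\theta^\star-\mathbf b(Z_k)$ is a martingale difference sequence. A second obstacle remains. When the chain mixes slowly, the variance accumulated along the path stays random, and it is driven by the same noise as the estimation error. In unit-root autoregression and in adaptive experiments, this feedback destroys the normality of $t$-statistics [9, 13].

We show that such feedback requires about $\sqrt n$ states. Our contributions are the following.

- We prove a Berry–Esseen bound for self-normalized martingales that holds for every finite Markov chain, with an absolute constant (Theorem 1). It assumes neither irreducibility nor concentration of the quadratic variation. Its order is optimal in both $S$ and $n$.
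- We bound the coverage error of the unmodified procedure of [19] without reference to the mixing time (Theorem 2). With suitable tuning, the error vanishes for $S\le n^{\varsigma}$ and any $\varsigma<1/2$. The exponent $1/2$ is sharp.
- We deduce confidence intervals for TD learning with realizable features whose guarantee is free of the mixing time and the stationary distribution.

Section 2 reviews earlier work. Sections 3 and 4 treat Gaussian approximation and the bootstrap, and Section 5 treats TD learning. Complete proofs are in the appendices.

**Notations.** We write $\Phi$ for the standard normal c.d.f. and set $\mathsf d_K(W)=\sup_x|\mathbb P(W\le x)-\Phi(x)|$. The natural filtration is $(\mathcal F_k)$. Intervals of indices consist of integers, and $\alpha(U)=\sum_{k\in U}\alpha_k$. Constants $c,C>0$ may change from line to line.

## 2 Related works

Limit theorems for stochastic approximation under drift conditions are given in [5]. Quantitative Gaussian approximations with Markovian noise appear in [19, 21, 23]. Cai, Qin and Zhang [7] obtain a bias-corrected Berry–Esseen bound for scalar LSA, and [22] studies self-normalized inference for TD learning with constant steps. These analyses rest on ergodicity of the driving chain, as does the classical Berry–Esseen theorem for Markov chains [2].

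Berry–Esseen bounds for martingales [3], including self-normalized ones [10], need the quadratic variation to be nearly deterministic. The stability condition of Lai and Wei [13] plays the same role in regression. When it fails, one can modify the estimator [9] or settle for error bounds, as in the theory of learning without mixing [20]. Quantitative mixed normal limits on Wiener space are obtained in [16] by controlling the sensitivity of the random variance to the noise. We control a similar sensitivity through the number of states.

It is an old idea that a small automaton barely reacts to a small bias in its input. It appears in Hellman and Cover [12] and in O'Cinneide's perturbation bound for stationary laws [17]. Our variation estimates are discrete forms of Tanaka's formula, and the potential in Lemma 1 is close to one used for regular branching programs in [6]. We combine them with Stein's method [8] and an induction in the style of Bolthausen [4]. To our knowledge, no earlier normal approximation of this kind is uniform over all transition matrices.

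## 3 Accuracy of Gaussian approximation without mixing

An *$S$-state source* is a sequence $(X_k,Y_k)$ with the following properties:

- $X_k$ takes at most $S$ values, and $|Y_k|\le1$.
- Given the past, $(X_k,Y_k)$ has law $\mathsf K(X_{k-1},\cdot)$, where the kernel $\mathsf K$ does not depend on $k$.
- $Y_k$ has mean zero under each $\mathsf K(i,\cdot)$.

The next state may depend on $Y_k$ in any way. Examples include martingale additive functionals of a finite chain, a random walk stopped by a finite automaton, and the centered rewards of one arm under a finite-memory bandit policy. Put

$$
M_n=\sum_{k=1}^nY_k,\qquad V_n=\sum_{k=1}^nY_k^2,\qquad W_n=M_n/\sqrt{V_n}\quad(0/0=0).
$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $S$-state source, every $n\ge1$ and every $\rho>0$,*

$$
\mathsf d_K(W_n)\le \frac{CS}{\sqrt\rho}+\mathbb P(V_n<\rho).
$$

*Outline of the proof.* Fix a smooth function of $(M_n,V_n)$. Let $U_k(i)$ be its conditional expectation if the source is restarted from state $i$ at time $k$. The process $U_k(X_k)-U_k(i)$ is nearly a martingale, and it vanishes at every visit to $i$. Tanaka's formula bounds the total size of its jumps away from zero.

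Summing over $i$ bounds the total effect of the transitions on the future, which is the error term in Stein's method. The anti-concentration needed for the Kolmogorov distance comes from comparison with a source on $2S$ states. Appendix A gives the proof.

**Proposition 1.** *If $5\le S\le\sqrt n$, there is an $S$-state source with $V_n\ge n/4$ and*

$$
\mathbb P(M_n>0)-\mathbb P(M_n<0)\ge cS/\sqrt n ,
$$

*where $c$ is absolute.*

**Discussion.** In this range of $S$, the largest value of $\mathsf d_K(W_n)$ over sources with $V_n\ge n/4$ is therefore of exact order $S/\sqrt n$. The lower bound concerns only the sign of $M_n$, so no other normalization improves on it.

For $S=1$, Theorem 1 has the order of the Bentkus–Götze bound [1] for bounded variables. For $S\ge2$, the variable $V_n/n$ can have a nondegenerate limit law. The theorem gives normality whenever $V_n/S^2\to\infty$ in probability.

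## 4 Multiplier subsample bootstrap for LSA without mixing

Let $(Z_k)$ be a Markov chain on a Polish space $\mathsf Z$, with kernel $\mathrm P$ and arbitrary initial law.

**A1.** *There are integers $S,\tau\ge1$, a number $\eta\in(0,1]$, probability measures $\nu_i$ and measurable functions $p_i\ge0$ with $\sum_{i=1}^Sp_i=1$, such that*

$$
\mathrm P^\tau(z,\cdot)\ge\eta\sum_{i=1}^Sp_i(z)\nu_i\qquad\text{for all }z.
$$

If A1 holds for one $\tau$, it holds for all larger ones. Every chain on $S$ states satisfies it with $\tau=\eta=1$, and so does every hidden Markov model with $S$ hidden states. For $S=1$, it is equivalent to uniform ergodicity [15, Theorem 16.0.2]. For $S\ge2$, it places no restriction on the mixing time.

**A2.** *(i) We have $\sup_z\|\mathbf A(z)\|\le C_A$. For some $\theta^\star$, the noise $\varepsilon=\mathbf A\theta^\star-\mathbf b$ equals $\hat\varepsilon-\mathrm P\hat\varepsilon$, where $\|\hat\varepsilon\|_\infty\le H$.*

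*(ii) Put $\zeta_k=\hat\varepsilon(Z_k)-\mathrm P\hat\varepsilon(Z_{k-1})$. There are $Q\succ0$ and $a,\sigma_0>0$ such that, for all $z$ and $v$,*

$$
\mathbb E_z\sum_{k=1}^\tau v^\top Q\mathbf A(Z_k)v\ge a|v|^2,\qquad \mathbb E_z\sum_{k=1}^\tau(v^\top\zeta_k)^2\ge\sigma_0^2|v|^2 .
$$

In a well-specified problem $\mathrm P\varepsilon=0$, so one can take $\hat\varepsilon=\varepsilon$. Part (ii) is a conditional excitation assumption of the kind used in [11, 20].

The assumptions of [19] on the chain and the noise imply A1 and A2 with $S=1$ and $\tau$ large. Indeed, $\hat\varepsilon=\sum_{k\ge0}\mathrm P^k\varepsilon$ is then bounded. After division by $\tau$, the two sums in (ii) converge uniformly in $z$ to their stationary values. These are positive definite forms when $Q$ solves the Lyapunov equation for $\pi(\mathbf A)$.

**A3.** *The steps are $\alpha_k=c_0(k+k_0)^{-\gamma}$, where $c_0>0$, $\gamma\in(1/2,1)$ and $\log^2n\le k_0\le\log^\kappa n$ for a fixed $\kappa\ge2$.*

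From now on, $\lesssim$ hides a factor $C(\log n)^C$. The constant depends only on $d$, $|\theta_0-\theta^\star|$ and $\tau,\eta,C_A,H,Q,a,\sigma_0,c_0,\gamma,\kappa$.

Fix a unit vector $u$ and a block length $b_n\le n$, and put $\bar\theta_{b_n,t}=b_n^{-1}\sum_{k=t}^{t+b_n-1}\theta_k$. Given the data, the MSB statistic of [19] is a centered Gaussian with variance

$$
\hat\sigma^2=\frac{b_n}{n-b_n+1}\sum_{t=0}^{n-b_n}\{u^\top(\bar\theta_{b_n,t}-\bar\theta_n)\}^2 .
$$

The largest coverage error of the resulting one-sided intervals, over all levels, is

$$
\mathrm{Err}_n=\sup_x\big|\mathbb P\big(\sqrt n\,u^\top(\bar\theta_n-\theta^\star)\le x\hat\sigma\big)-\Phi(x)\big| .
$$

**Theorem 2.** *Assume A1–A3. Then, for every initial law and every unit vector $u$,*

$$
\mathrm{Err}_n\lesssim \frac{S}{n^{\gamma-1/2}}+\sqrt{\frac{b_n}{n}}+\sqrt{\frac{n^\gamma}{b_n}} .\tag{2}
$$

*Outline of the proof.* The variance may stay random, so we apply Stein's method directly to the studentized statistic. Switch off the noise in one block. Deleting an observation from that block, and shifting all later observations, then has little effect on the statistic.

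A variation estimate turns this stability into approximate orthogonality between the block and the rest of the statistic. The coefficient of $f'$ in Stein's identity is then the sum of squared block sums, which the studentization cancels. Appendices B–D give the proof.

**Corollary 1.** *Assume A1–A3 with $S\le n^\varsigma$, for a fixed $\varsigma\in[0,1/2)$. Take $\gamma=(3+4\varsigma)/5$ and $b_n=\lceil n^{(4+2\varsigma)/5}\rceil$. Then*

$$
\mathrm{Err}_n\lesssim n^{-(1-2\varsigma)/10}.
$$

With the tuning of [19], namely $\gamma=3/5$ and $b_n=\lceil n^{4/5}\rceil$, the bound (2) is $Sn^{-1/10}$. The next result shows that the range of $\varsigma$ cannot be enlarged.

**Proposition 2.** *There are scalar problems satisfying A1 with $S\le\sqrt n+1$ and $\tau=\eta=1$, and A2 with absolute constants, such that $\liminf_n\mathrm{Err}_n>0$ for all steps satisfying A3 and all block lengths.*

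Theorem 2 also covers cases where approximation by $\mathcal N(0,\Sigma_\infty)$ is false.

**Proposition 3.** *Assume A3. Let $\mathbf A(Z_k)$ be a symmetric chain on $\{1,3\}$ with switching probability $n^{-(1+\gamma)/2}$. Let $\mathbf b(Z_k)$ be i.i.d. uniform signs, independent of this chain. Then $\theta^\star=0$, $t_{\rm mix}=o(n)$ and $\Sigma_\infty=1/4$, but $\sqrt n\,\bar\theta_n\to\mathcal N(0,5/9)$ in law.*

**Discussion.** In Proposition 3, a nominal 95% interval based on $\Sigma_\infty$, or on any consistent estimate of it, has limiting coverage of about 81%. The MSB interval has the correct limiting coverage by Theorem 2 with $S=2$.

A condition such as A2(i) is necessary. Take $\mathbf A=1$ and $\mathbf b(z)=z$ on $\{0,1\}$, with switching probabilities $o(1/n)$. Then $\theta^\star$ can be any point of $(0,1)$, while the observed path is constant with probability tending to one. For misspecified problems, $H$ may thus be as large as $t_{\rm mix}$.

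## 5 Application to TD learning

Consider a fixed policy in a Markov decision process with discount $\lambda\in[0,1)$ and rewards $r_k\in[0,1]$. Let $V$ be its value function, and let the features satisfy $|\varphi|\le1$. TD learning is (1) with $Z_k=(s_{k-1},r_k,s_k)$ and

$$
\mathbf A(Z_k)=\varphi(s_{k-1})\{\varphi(s_{k-1})-\lambda\varphi(s_k)\}^\top,\qquad \mathbf b(Z_k)=r_k\varphi(s_{k-1}).
$$

Put $\sigma^2(s)=\operatorname{Var}(r_1+\lambda V(s_1)\mid s_0=s)$.

**TD1.** *There are at most $S$ states, and $V=\varphi^\top\theta^\star$.*

**TD2.** *For some $\tau_0\ge1$ and $\mu>0$, every state $s$ satisfies $\mathbb E_s\sum_{k=0}^{\tau_0-1}\sigma^2(s_k)\varphi(s_k)\varphi(s_k)^\top\succeq\mu \mathrm I$.*

**Proposition 4.** *Under TD1 and TD2, assumptions A1 and A2 hold with constants, other than $S$, depending only on $\lambda,\tau_0,\mu$. Hence (2) holds under A3.*

*Proof.* The law of the future depends only on the current state, so A1 holds with $\eta=1$ and any $\tau$. The Bellman equation gives $\mathrm P\varepsilon=0$, so we can take $H=1/(1-\lambda)$, $C_A=2$ and $\sigma_0^2=\mu$.

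For a unit vector $v$, put $x_k=v^\top\varphi(s_k)$. Then

$$
\sum_{k=1}^\tau v^\top\mathbf A(Z_k)v\ge(1-\lambda)\sum_{k=0}^{\tau-1}x_k^2-\frac12 .
$$

Since $\sigma^2\le(1-\lambda)^{-2}$, the expectation is at least $1/2$ for $\tau=\tau_0\lceil\mu^{-1}(1-\lambda)^{-3}\rceil$. So A2(ii) holds with $Q=\mathrm I$. ∎

TD2 asks that the features be explored from every state. It allows the process to be trapped in part of the state space for arbitrarily long. For tabular features it forces the whole space to be explored, so the gain concerns function approximation.

## 6 Conclusion

For well-specified problems with local excitation, valid inference does not require the chain to mix. The number of states takes the place of the mixing time, with a threshold at $S=n^{1/2+o(1)}$. The rate in Theorem 1 is optimal, but we do not claim this for the exponent $1/10$. Nonlinear recursions and multivariate confidence sets remain open in this setting.

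## Appendix A. Proof of Theorem 1

All constants in this appendix are absolute. Put $\chi(v)=\min\{1,(2v-1)_+\}$ and

$$
\mathfrak d(S,\rho)=\sup\big|\mathbb E\big[(\mathbf 1\{W_n\le x\}-\Phi(x))\,\chi(V_n/\rho)\big]\big| .
$$

The supremum is over $x$, $n$ and all $S$-state sources. By conditioning, we may take $X_0$ deterministic. We prove that

$$
\mathfrak d(S,\rho)\le3\delta+\tfrac18\mathfrak d(2S,\rho/4),\qquad\delta=C_1S/\sqrt\rho,\tag{3}
$$

for a constant $C_1\ge2$ chosen at the end. No other constant depends on $C_1$.

Each iteration of (3) multiplies $\delta$ by 4, and $\mathfrak d\le1$. Hence $\mathfrak d(S,\rho)\le6\delta$, which implies the theorem. In proving (3) we may assume $\delta\le1/2$, so that $\rho\ge16$. Write $\mathfrak d'=\mathfrak d(2S,\rho/4)$.

**Step 1: test functions.** Fix $|x|\le1/\delta$. Let $\phi$ decrease smoothly from 1 to 0 on $[x,x+\delta]$ and be constant on either side, with $|\phi'|\le C/\delta$ and $|\phi''|\le C/\delta^2$. Let $f$ be the bounded solution of

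$$
f'(w)-wf(w)=\phi(w)-\textstyle\int\phi\,d\Phi .
$$

Then $|f|,|f'|\le2$ by [8, Lemma 2.4]. Differentiation gives $f''=f+wf'+\phi'$ and $f'''=2f'+wf''+\phi''$.

On each half-line $|w|\ge2/\delta$, the function $f$ equals $\int_0^\infty e^{-|w|t-t^2/2}dt$ times a constant of modulus at most one. There $|f^{(j)}(w)|\le j!/|w|^{j+1}$. Set

$$
D_\ell(w)=1+\min(|w|,\delta^{-1})+\delta^{-1}\mathbf 1\{|w-x|\le\ell\delta\}.
$$

It follows that

$$
|f|+|f'|+|wf'|+|f''|\le CD_1,\qquad|wf''|+|f'''|\le CD_1/\delta .
$$

Define $h(m,v)=\chi(v/\rho)v^{-1/2}f(m/\sqrt v)$ and $h_1=\partial_mh$. Since $\rho^{-1/2}\le\delta$, both $\psi=h$ and $\psi=h_1$ satisfy, for almost every $v$,

$$
|\partial_m^2\psi|+|\partial_v\psi|\le Cv^{-3/2}\mathbf 1\{v\ge\rho/2\}D_1(m/\sqrt v).
$$

If $v\ge\rho/2$, moving $m$ and $v$ by at most one changes $w=m/\sqrt v$ by at most $2\rho^{-1/2}+4|w|/\rho$. This is at most $10\delta$ when $|w|\le2/\delta$. Put

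$$
\mathcal K(m,v)=v^{-3/2}\mathbf 1\{v\ge\rho/4\}D_{11}(m/\sqrt v).
$$

For $|y|\le1$ and $(m_1,v_1)=(m+y,v+y^2)$, Taylor's formula now gives

$$
|\psi(m_1,v_1)-\psi(m,v)-y\,\partial_m\psi(m,v)|\le Cy^2\mathcal K(m_1,v_1),\tag{4}
$$

$$
|h(m_1,v_1)-h(m,v)-y\,h_1(m_1,v_1)|\le Cy^2\mathcal K(m_1,v_1).\tag{5}
$$

**Step 2: total effect of the transitions.** Primes denote an independent source with the same kernel, and $\mathbb E'_i$ averages over it when it starts from $i$. Define

$$
U_k^\psi(i)=\mathbb E'_i\,\psi(M_k+M'_{n-k},V_k+V'_{n-k}),
$$

$$
\mathcal J=\max\sum_{k=1}^n\mathbb E\big[Y_k^2\,\mathcal K(M_k+M'_{n-k},V_k+V'_{n-k})\big],
$$

where the maximum is over the two initial states. The process $U_k^\psi(X_k)=\mathbb E[\psi(M_n,V_n)\mid\mathcal F_k]$ is a martingale.

Consider the point $(M_{k-1}+M'_{n-k},V_{k-1}+V'_{n-k})$. The argument of $U_k^\psi(i)$ adds the increment $Y_k$ to it, and that of $U_{k-1}^\psi(i)$ adds $Y'_{n-k+1}$. Both increments are centered given $\mathcal F_{k-1}\vee\mathcal F'_{n-k}$. Apply (4) to each, and exchange the roles of the two sources for the second. This gives

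$$
\sum_{k=1}^n\mathbb E|e_k|\le C\mathcal J,\qquad e_k=\mathbb E[U_k^\psi(i)-U_{k-1}^\psi(i)\mid\mathcal F_{k-1}].
$$

Let $L_k=U_k^\psi(X_k)-U_k^\psi(i)$. On $\{X_{k-1}=i\}$ we have $L_{k-1}=0$. On the complement, Jensen's inequality gives $\mathbb E[|L_k|\mid\mathcal F_{k-1}]\ge|L_{k-1}|-|e_k|$. Therefore

$$
\mathbb E\big[|L_k|\mathbf 1\{X_{k-1}=i\}\big]\le\mathbb E|L_k|-\mathbb E|L_{k-1}|+\mathbb E|e_k| .
$$

Since $L_n=0$, summing over $k$ and $i$ yields

$$
\sum_{k=1}^n\mathbb E|U_k^\psi(X_k)-U_k^\psi(X_{k-1})|\le CS\mathcal J.\tag{6}
$$

**Step 3: Stein's identity.** We have

$$
\mathbb E\big[\chi(V_n/\rho)\{W_nf(W_n)-f'(W_n)\}\big]=\sum_{k=1}^n\mathbb E\big[Y_kU_k^h(X_k)-Y_k^2U_k^{h_1}(X_k)\big].\tag{7}
$$

By (6), replacing $X_k$ with $X_{k-1}$ costs at most $CS\mathcal J$. By (5), at a further total cost of $CS\mathcal J$, the summands become

$$
\mathbb E\big[Y_k\,\mathbb E'_{X_{k-1}}h(M_{k-1}+M'_{n-k},V_{k-1}+V'_{n-k})\big]=0.
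$$

So (7) is at most $CS\mathcal J$ in absolute value.

**Step 4: doubling the state space.** Fix $\beta\in(0,1/2]$ and a state $i$. Build a source on two copies of the state space, started in the first. In the first copy it follows $\mathsf K$, except that after emitting $y$ it jumps to state $i$ of the second copy with probability $\beta y^2$. In the second copy it follows $\mathsf K$. This is a $2S$-state source.

Given the original path, the jump occurs at time $k$ with probability $\beta Y_k^2\prod_{j<k}(1-\beta Y_j^2)$. This is at least $e^{-2}\beta Y_k^2$ when $V_k\le1/\beta$. Mark the new source by tildes and put $\Theta(m,v)=\chi(4v/\rho)D_{11}(m/\sqrt v)$. Then

$$
\sum_k\mathbb E\big[Y_k^2\mathbf 1\{V_k\le1/\beta\}\,\Theta(M_k+M'_{n-k},V_k+V'_{n-k})\big]\le\frac{e^2}{\beta}\mathbb E\Theta(\tilde M_n,\tilde V_n)\le\frac C\beta\Big(1+\frac{\mathfrak d'}\delta\Big).
$$

The last inequality uses the definition of $\mathfrak d'$: the function $D_{11}$ has Gaussian mean at most $C$ and total variation at most $C/\delta$.

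For $v\ge\rho/4$ we have $v^{-3/2}\le8\sum_{j\ge0}(2^j\rho)^{-3/2}\mathbf 1\{v\le2^j\rho\}$. Taking $\beta=(2^j\rho)^{-1}$ in the $j$-th term gives

$$
\mathcal J\le C\rho^{-1/2}(1+\mathfrak d'/\delta).
$$

For $C_1$ large, (7) is therefore at most $(\delta+\mathfrak d')/8$ in absolute value. Since $\mathbf 1\{w\le x\}\le\phi(w)$,

$$
\mathbb E\big[(\mathbf 1\{W_n\le x\}-\Phi(x))\chi(V_n/\rho)\big]\le\delta+(\delta+\mathfrak d')/8 .
$$

Monotonicity extends this to all $x$ at an extra cost of $\Phi(-1/\delta)\le\delta$. Replacing $Y_k$ with $-Y_k$ gives the lower bound. This proves (3). ∎

## Appendix B. Variation of nearly harmonic functions

The following lemma is the counterpart of (6) under A1.

**Lemma 1.** *Assume A1, and let $0\le s<t\le n$. For $s\le k\le t$, let $g_k:\mathsf Z\to[-1,1]$ be a random function, jointly measurable with respect to $\mathcal F_k$ and its argument. Suppose that random variables $\iota_k$ satisfy*

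$$
\|g_k-g_{k-1}\|_\infty+\|\mathrm Pg_{k-1}-g_{k-1}\|_\infty\le\iota_k .
$$

*Then*

$$
\mathbb E\Big[\sum_{k=s+1}^t|g_k(Z_k)-g_{k-1}(Z_{k-1})|\,\Big|\,\mathcal F_s\Big]\lesssim S\Big(1+\mathbb E\Big[\sum_{k=s+1}^t\iota_k\,\Big|\,\mathcal F_s\Big]\Big).
$$

*Proof.* Write $\mathrm P^\tau=\mathrm P_0+\mathrm P_1$, where $\mathrm P_0$ is the minorant in A1. Put $L=\lceil\eta^{-1}\log n\rceil$ and $\ell=L\tau+1$. The identity

$$
\mathrm P^{L\tau}=\sum_{j=1}^L\mathrm P_1^{j-1}\mathrm P_0\mathrm P^{(L-j)\tau}+\mathrm P_1^L
$$

gives $\mathrm P^{\ell-1}(z,\cdot)=\sum_{i=1}^{SL}w_i(z)\mu_i+\mathrm P_1^L(z,\cdot)$. Here $w_i\ge0$, the $\mu_i$ are probability measures, and the last term has mass at most $1/n$.

For a deterministic function $g$ with $|g|\le1$, put

$$
c_i=\mu_i\mathrm Pg,\qquad\Psi(v)=\sum_i|v-c_i|,\qquad\psi_g=\Psi\circ g.
$$

Applying Jensen's inequality to all terms of $\Psi$ except the $i$-th gives $\mu_i\mathrm P\psi_g\ge\Psi(c_i)+\mu_i\mathrm P|g-c_i|$. Applying it again to the mixture gives

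$$
\sum_iw_i(z)\,\mu_i\mathrm P|g-c_i|\le\mathrm P^\ell\psi_g(z)-\Psi(\mathrm P^\ell g(z)).
$$

For every $z'$ and $c$, we have $\mathbb E_{z'}|g(Z_1)-\mathrm Pg(z')|\le2\mathrm P|g-c|(z')$. Moreover, $\Psi$ is $SL$-Lipschitz. Hence

$$
\mathbb E_z|g(Z_\ell)-g(Z_{\ell-1})|\le2(\mathrm P^\ell\psi_g-\psi_g)(z)+3SL\ell\,\|\mathrm Pg-g\|_\infty+2/n .
$$

Apply this conditionally on $\mathcal F_{k-\ell}$, with $g=g_{k-\ell}$, and use $\|\psi_g-\psi_{g'}\|_\infty\le2SL\|g-g'\|_\infty$. For $k\ge s+\ell$, the $k$-th term of the lemma is at most

$$
\mathbb E\Big[2\psi_{g_k}(Z_k)-2\psi_{g_{k-\ell}}(Z_{k-\ell})+CSL\ell\sum_{j=k-\ell+1}^k\iota_j\,\Big|\,\mathcal F_s\Big]+\frac2n .
$$

The potentials telescope, and $0\le\psi_g\le2SL$. The terms with $k<s+\ell$ contribute at most $2\ell$. Since $L,\ell\lesssim1$, the claim follows. ∎

## Appendix C. Pathwise stability

A change of coordinates reduces A2 to $Q=\mathrm I$. We may keep $|u|=1$, because the studentized statistic is scale invariant. We assume that $n$ is large, and write $O(x)$ for a quantity whose norm is $\lesssim x$.

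"With high probability" (w.h.p.) means with probability at least $1-n^{-p}$, where the fixed exponent $p$ can be made arbitrarily large by increasing the implied constants. Polynomially many such events hold together w.h.p. By Markov's inequality, the conditional probabilities of their complements given any $\mathcal F_k$ are also polynomially small w.h.p.

When a variable obeys a deterministic bound w.h.p., we clip it at that bound before taking expectations or applying Azuma's inequality. All these bounds are at most $n^3$, so exceptional events contribute $o(1/n)$.

### C.1 Regular words

Call a word $(z_1,z_2,\dots)$ of length at most $n$ *$K$-regular* if, for all intervals $U$ of its indices and all unit vectors $v$,

$$
\sum_{k\in U}v^\top\mathbf A(z_k)v\ge\frac{a|U|}{2\tau}-K\log n,\qquad\Big|\sum_{k\in U}\varepsilon(z_k)\Big|\le K\sqrt{|U|\log n}.
$$

For a large constant $K$, the word $(Z_1,\dots,Z_n)$ is $K$-regular w.h.p., uniformly in the starting point. For the first inequality, apply Azuma's inequality entrywise to sums over blocks of length $\tau$, and use A2(ii). For the second, apply it to $\sum_U\zeta_k$, which differs from $\sum_U\varepsilon(Z_k)$ by at most $2H$.

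We call $2K$-regular words simply *regular*. A concatenation of two $K$-regular words is regular.

For a given word, write $A_k=\mathbf A(z_k)$, $\varepsilon_k=\varepsilon(z_k)$, $\Delta_k=\theta_k-\theta^\star$ and

$$
\Gamma_{i:j}=(\mathrm I-\alpha_jA_j)\cdots(\mathrm I-\alpha_iA_i),
$$

with empty products equal to $\mathrm I$. For intervals $U\subset[1,n]$ and $J\subset[0,n-1]$, define

$$
R_j^U=-\sum_{k\in U,\,k\le j}\alpha_k\Gamma_{k+1:j}\varepsilon_k,\qquad q_k^J=\alpha_k\sum_{j\in J,\,j\ge k}\Gamma_{k+1:j}^\top u,
$$

$$
T_J=\sum_{j\in J}u^\top\Delta_j,\qquad D_{U,J}=\sum_{j\in J}u^\top R_j^U=-\sum_{k\in U}(q_k^J)^\top\varepsilon_k .
$$

Thus $D_{U,J}$ is the contribution to $T_J$ of the noise in $U$.

**Lemma 2.** *On regular words,*

$$
\|\Gamma_{i+1:j}\|\le Ce^{-c\alpha((i,j])},\qquad\sum_{j\ge i}\|\Gamma_{i+1:j}\|\le C/\alpha_i,\tag{8}
$$

$$
|R_j^U|+|\Delta_j|\lesssim\sqrt{\alpha_j},\qquad\sum_j|R_j^U|\lesssim\sqrt{|U|}+\sum_{k\in U}\sqrt{\alpha_k},\tag{9}
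$$

$$
|q_k^J|\le C,\qquad|q_k^J-q_{k-1}^J|\le C\alpha_k.\tag{10}
$$

*Proof.* By A3, $\alpha_0\log n\to0$ and $\log n/k_0\to0$. Also $\alpha_i/\alpha_j\le\exp\{o(1)\,\alpha((i,j])\}$, uniformly in $i\le j$.

Consider a block of length $\ell=\lceil8K\tau a^{-1}\log n\rceil$ with first step $\alpha$. The product over it equals $\mathrm I-\alpha\sum A_k+o(\alpha\ell)$, so its norm is at most $1-c\alpha\ell$. The product over a shorter block has norm at most 2. This proves the first part of (8). The second follows from the comparison of step sizes and $\sum_{j\ge i}\alpha_je^{-c\alpha((i,j])}\le C$.

For (9), cut $U$ into consecutive pieces $U_i$ with $\alpha(U_i)\le2$, such that $\alpha(U_i)\ge1$ for all but the last. Let $l_i=\min U_i$. On $U_i\cap[1,j]$, the map $k\mapsto\alpha_k\Gamma_{k+1:j}$ has supremum and total variation at most $C\alpha_{l_i}e^{-c\alpha((l_i,j])}$. Summation by parts gives

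$$
|R_j^{U_i}|\lesssim\alpha_{l_i}\sqrt{|U_i|}\,e^{-c\alpha((l_i,j])},\qquad j\ge l_i .
$$

We have $|U_i|\le C/\alpha_{l_i}$, with a matching lower bound except on the last piece. Summing over $i$, or over $i$ and $j$, gives the bounds on $R^U$. The bound on $\Delta_j=\Gamma_{1:j}\Delta_0+R_j^{[1,n]}$ follows because $1/\alpha_0\lesssim1$.

Finally, (10) follows from (8) and the identity

$$
A_k^\top q_k^J=q_k^J/\alpha_k-q_{k-1}^J/\alpha_{k-1}+u\mathbf 1\{k-1\in J\}.\tag{11}
$$

∎

### C.2 Switching off the noise and deleting a letter

Fix $I=(s,t]\subset[1,n-1]$ and an integer $1\le r\le1/\alpha_t$. Define weights

$$
\omega_k=1\ \ (k\le s),\qquad\omega_k=0\ \ (k\in I),\qquad\omega_k=\min\{1,(k-t)/r\}\ \ (k>t).
$$

Let $\Delta^I$ and $T_J^I$ be computed with $\omega_k\varepsilon_k$ in place of $\varepsilon_k$. With intervals truncated at $n$,

$$
\Delta-\Delta^I=R^I+\frac1r\sum_{i=0}^{r-1}R^{(t,t+i]}.
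$$

On regular words, (9) therefore gives

$$
|\Delta_j^I|\lesssim\sqrt{\alpha_j},\qquad\sum_j|\Delta_j-\Delta_j^I-R_j^I|\lesssim\sqrt r,\qquad T_J-T_J^I=D_{I,J}+O(\sqrt r).\tag{12}
$$

**Lemma 3.** *Let $w$ have length $n$, and let $w'$ be obtained by deleting its $k$-th letter, where $k<n$. If both words are regular, then*

$$
|q_k^J(w)-q_{k-1}^J(w')|\lesssim\alpha_k.
$$

*If also $k\in I$, then*

$$
\sum_{j=k-1}^{n-1}|\Delta_{j+1}^I(w)-\Delta_j^I(w')|+|T_J^I(w)-T_J^I(w')|\lesssim\sqrt{\alpha_k}+r^{-1/2}.
$$

*Proof.* Primes refer to $w'$. Put $\beta_j=1-\alpha_{j+1}/\alpha_j$. This sequence decreases, and $\beta_j\le1/(j+k_0)\le\alpha_j$.

Let $k\in I$ and $e_j=\Delta_{j+1}^I(w)-\Delta_j^I(w')$. Since $\omega_k=0$, we have $|e_{k-1}|\lesssim\alpha_k^{3/2}$. For $j\ge k$,

$$
e_j=(\mathrm I-\alpha_jA_j')e_{j-1}+\alpha_j\beta_jA_j'\Delta_j^I(w)-\frac{\alpha_j}r\mathbf 1\{t\le j<t+r\}\varepsilon_j'+\alpha_j\beta_j\omega_{j+1}\varepsilon_j' .
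$$

We bound the contribution of each term to $\sum_j|e_j|$. By (8), the initial value and the first forcing term contribute $\lesssim\sqrt{\alpha_k}+\sum_{j\ge k}\beta_j\sqrt{\alpha_j}\lesssim\sqrt{\alpha_k}$. By (9), the second forcing term contributes $\lesssim r^{-1/2}$. For the third, write

$$
\beta_j\omega_{j+1}=\int_0^1\!\!\int_0^{\beta_k}\mathbf 1\{\omega_{j+1}>x,\ \beta_j>y\}\,dy\,dx,\qquad j\ge k.
$$

Each indicator selects an interval of length at most $1/y$. By (9), the contribution is $\lesssim\sqrt{\beta_k}+\sum_{j\ge k}\beta_j\sqrt{\alpha_j}\lesssim\sqrt{\alpha_k}$.

The two trajectories agree before time $k$. Shifting the later indices changes a sum over $J$ by at most two terms, each $O(\sqrt{\alpha_k})$. This proves the second claim.

For the first claim, put instead $e_j=\Gamma_{k+1:j+1}(w)-\Gamma_{k:j}(w')$. Then $e_{k-1}=0$ and

$$
e_j=(\mathrm I-\alpha_jA'_j)e_{j-1}+\alpha_j\beta_jA'_j\Gamma_{k+1:j}(w).
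$$

By (8), $\sum_j\|e_j\|\lesssim1$. Hence $|q_k^J(w)/\alpha_k-q_{k-1}^J(w')/\alpha_{k-1}|\lesssim1$, and the claim follows from (10) and $\beta_{k-1}\lesssim\alpha_k$. ∎

## Appendix D. Proof of Theorem 2

Write $b=b_n$, $m=n^\gamma$ and

$$
\varrho=\max\{S\sqrt n/m,\ b/n,\ m/b\}.
$$

The theorem is trivial unless $\varrho$ is smaller than any prescribed negative power of $\log n$, so we assume that it is. In particular, $S\le\sqrt m$ and $\varrho m\ge\sqrt n$.

### D.1 Decoupling

**Lemma 4.** *Let $I=(s,t]\subset[1,n-1]$, and let $G$ be a function of the first $n-1$ letters with $|G|\le B$. Suppose that $|G(w)-G(w')|\le B\alpha_k$ whenever $w,w'$ are as in Lemma 3 and $k\in I$. Then, w.h.p.,*

$$
|\mathbb E[D_{I,J}\,G\mid\mathcal F_s]|\lesssim BS(1+\alpha(I)).
$$

*Proof.* We treat one coordinate of $q_k^J$ and of $\varepsilon$ at a time. Let $F_k=q_k^JG/(CB)$, with $q_k^J$ clipped as in (10), so that $|F_k|\le1$. With $Z'$ an independent chain started from $z$, define

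$$
g_k(z)=\mathbb E'_zF_k(Z_1,\dots,Z_k,Z'_1,Z'_2,\dots).
$$

Then $\bar g_k:=g_k(Z_k)=\mathbb E[F_k\mid\mathcal F_k]$.

Deleting the $k$-th letter of the word defining $g_k(z)$ gives the word defining $g_{k-1}(z)$. Deleting the $k$-th letter of the latter gives the word defining $\mathrm Pg_{k-1}(z)$. By Lemma 3 and (10), Lemma 1 applies with

$$
\iota_k\lesssim\alpha_k+\mathbf 1\{(Z_1,\dots,Z_k)\text{ is not }K\text{-regular}\}.
$$

Finally, A2(i) gives

$$
\sum_{k\in I}\bar g_k\varepsilon_k=\sum_{k\in I}\bar g_{k-1}\zeta_k+\sum_{k\in I}(\bar g_k-\bar g_{k-1})\hat\varepsilon(Z_k)+\bar g_s\mathrm P\hat\varepsilon(Z_s)-\bar g_t\mathrm P\hat\varepsilon(Z_t).
$$

The first sum is conditionally centered, Lemma 1 bounds the second, and the last two terms are each at most $H$ in modulus. ∎

### D.2 Block sums

**Lemma 5.** *W.h.p., $|T_J|\lesssim\sqrt{|J|}+S(1+\alpha(J))$ for all intervals $J\subset[0,n-1]$.*

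*Proof.* Let $t_0=0$. Let $t_i$ be the first index with $\alpha((t_{i-1},t_i])\ge\log^2n$, or $n-1$ if that comes earlier. At most $2+\alpha(J)$ of the sets $J_i=J\cap(t_{i-1},t_i]$ are nonempty.

The variable $T_{J_i}$ is $\mathcal F_{t_i}$-measurable. By (9) and Cauchy–Schwarz, $|T_{J_i}|\lesssim\sqrt{|J_i|}$. For $i\ge2$, (8) gives $T_{J_i}=D_{(t_{i-2},t_i],J_i}+O(1)$. Lemma 4 with $G=1$ then shows that $|\mathbb E[T_{J_i}\mid\mathcal F_{t_{i-2}}]|\lesssim S$.

Apply Azuma's inequality separately to even and odd $i\ge2$. The set $J_1$ and the index $0$ are covered by the direct bound. ∎

For a real sequence $y$ supported on $[0,n-1]$, put

$$
N(y)^2=\frac1b\sum_{t\in\mathbb Z}\Big(\sum_{j\in(t,t+b]}y_j\Big)^2 .
$$

This defines a norm, and $N(y)\le\|y\|_1$. Let $N$ denote its value at $y_j=u^\top\Delta_j$.

**Lemma 6.** *There is a constant $c_1>0$ such that $N\ge2c_1\sqrt n$ w.h.p.*

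*Proof.* Fix $J=(t,t+b]\subset(n/2,n-1]$. On this range $\alpha_k\asymp1/m$, and $|T_J|\lesssim\sqrt b$ by Lemma 5. We first show that $\mathbb E[T_J^2\mid\mathcal F_t]\ge cb$ w.h.p.

Cut $J$ into pieces $I_i$ of length $h=\lceil\varrho^{1/2}m\rceil$, the last possibly shorter. Put $D_i=D_{I_i,J}$ and take $r=\lceil\varrho m\rceil$. By (8), (9) and (12),

$$
|D_i|\lesssim\sqrt h,\qquad T_J=\sum_iD_i+O(\sqrt m),\qquad T_J-T_J^{I_i}=D_i+O(\sqrt r).
$$

Since $r^{-1/2}\le\sqrt b/m$, Lemmas 3 and 4 apply to the clipped variable $G=T_J^{I_i}$, with $B\lesssim\sqrt b$. Hence

$$
\mathbb E\Big[T_J^2-\sum_iD_i^2\,\Big|\,\mathcal F_t\Big]=O\Big(\sqrt{bm}+\frac bh\sqrt{hr}+\frac bhS\sqrt b\Big)=O(b\varrho^{1/4}).\tag{13}
$$

Now consider a group of $\ell=\lceil\varrho^{-1/4}\rceil$ consecutive full pieces. Let $q$ be the value of $q_k^J$ at its first index, and put $\xi_i=\sum_{k\in I_i}\zeta_k$. By (10), $q_k^J$ has total variation $O(\varrho^{1/4})$ on the group. Summation by parts gives

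$$
D_i=-q^\top\xi_i+O(\varrho^{1/4}\sqrt h).
$$

By A2(ii), the conditional mean of $\xi_i\xi_i^\top$ given the past of $I_i$ is at least $\lfloor h/\tau\rfloor\sigma_0^2\mathrm I$. By Azuma's inequality, the sum of these matrices over the group differs from the sum of their conditional means by $O(h\sqrt\ell)$. This bound is in operator norm, so it applies to the random vector $q$.

Sum over disjoint consecutive groups, which leave out $O(m)$ indices. We obtain, w.h.p.,

$$
\sum_iD_i^2\ge c\sum_{k\in J}|q_k^J|^2-O(b\varrho^{1/8}).
$$

Summing (11) over $J$ gives $\sum_{k\in J}A_k^\top q_k^J=bu+O(m)$. Hence $\sum_{k\in J}|q_k^J|^2\ge cb$ by Cauchy–Schwarz. With (13), this proves $\mathbb E[T_J^2\mid\mathcal F_t]\ge cb$.

Each residue class of $t$ modulo $b$ contains at least $n/(4b)$ such blocks, and they are disjoint. By Azuma's inequality, their values $T_J^2$ add up to at least $cn-O(\sqrt{nb})$. Averaging over the residue classes proves the lemma. ∎

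### D.3 Stein's method

Let $\mathcal E$ be the right-hand side of (2). Put $J=[0,n-1]$, $T=T_J$, $\bar N=\max(N,c_1\sqrt n)$ and $W=T/\bar N$. For $-b\le t\le n-2$, define

$$
I_t=(t,t+b]\cap[1,n-1],\qquad B_t=T_{(t,t+b]\cap J},\qquad D_t=D_{I_t,J}.
$$

Then $N^2=b^{-1}\sum_tB_t^2$. By (8) and (9), w.h.p.,

$$
T=\frac1b\sum_tD_t+O(1),\qquad D_t=B_t+O(\sqrt m).
$$

Let $T^t,N^t,\bar N^t,W^t$ be computed from $\Delta^{I_t}$, with $r=\lfloor1/\alpha_{\max I_t}\rfloor$. If $I_t$ is empty, nothing is changed.

**Effect of switching off a block.** Put $\Lambda_t=\sqrt b+S\alpha((t-b,t+3b]\cap J)$. Since $\alpha(J)\lesssim n/m$,

$$
\max_t\Lambda_t\lesssim\mathcal E\sqrt n,\qquad\frac1b\sum_t\Lambda_t\lesssim\frac n{\sqrt b},\qquad\frac1b\sum_t\Lambda_t^3\lesssim\mathcal En^{3/2}.\tag{14}
$$

By (8) and (12), the sequence $\Delta-\Delta^{I_t}$ equals $\Delta\mathbf 1_{I_t}$ up to an error of $\ell^1$-norm $O(\sqrt m)$. It vanishes up to time $t$. After time $t+2b$ it is smaller than any fixed negative power of $n$.

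Switching off the block therefore changes at most $3b$ block sums, apart from negligible terms. By Lemma 5, these sums are $O(\Lambda_t)$ before and after the change. So $|N^2-(N^t)^2|\lesssim\Lambda_t^2$. With Lemma 6, we get w.h.p. $\bar N=N$, $\bar N^t=N^t$, $|W|\lesssim1$ and

$$
\frac1{N^t}=\frac1N+O\Big(\frac{\Lambda_t^2}{n^{3/2}}\Big),\qquad W^t=W-\frac{B_t}N+O\Big(\sqrt{\frac mn}+\frac{\Lambda_t^2}n\Big).\tag{15}
$$

**Approximate orthogonality.** Fix $|x|\le\log n$, and let $f$ be the bounded solution of

$$
f'(w)-wf(w)=\mathbf 1\{w\le x\}-\Phi(x).
$$

Then $|f|,|f'|\le1$ by [8, Lemma 2.3]. The integral formula in Step 1 of Appendix A holds for $|w|>|x|$, and gives $|wf'(w)|\le1+|x|$.

We apply Lemma 4 to $G=\sqrt n\,f(W^t)/\bar N^t$. This variable is bounded, and it is $O(n^{-1/2})$-Lipschitz in $(T^t,\bar N^t)$. By Lemma 3, deleting a letter $k\in I_t$ changes $T^t$ by $O(\sqrt{\alpha_k})$.

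The same deletion removes the $k$-th entry of the sequence $(u^\top\Delta_j^{I_t})$, up to an $\ell^1$-error $O(\sqrt{\alpha_k})$. Removing that entry changes $b-1$ block sums by $O(\sqrt{\alpha_k})$ and removes one block sum of size $O(b\sqrt{\alpha_k})$. Thus $\bar N^t$ changes by $O(\sqrt{\alpha_k}+b\alpha_k/\sqrt n)$.

Both changes are $O(\sqrt n\,\alpha_k)$, so Lemma 4 applies with $B\lesssim1$. It gives

$$
\frac1b\sum_t\Big|\mathbb E\Big[\frac{D_tf(W^t)}{\bar N^t}\Big]\Big|\lesssim\frac S{\sqrt n}\Big(\frac nb+\frac nm\Big)\lesssim\mathcal E.\tag{16}
$$

**Conclusion of the proof.** By (15), w.h.p.,

$$
D_t\Big\{\frac{f(W)}{\bar N}-\frac{f(W^t)}{\bar N^t}\Big\}=\frac{B_t^2}{\bar N^2}\int_0^1f'\Big(W-\frac{vB_t}{\bar N}\Big)dv+O\Big(\frac{\Lambda_t\sqrt m}n+\frac{\Lambda_t^3}{n^{3/2}}\Big).
$$

Sum over $t$, divide by $b$, and use (14) and (16):

$$
\mathbb E[Wf(W)]=\mathbb E\sum_t\frac{B_t^2}{b\bar N^2}\int_0^1f'\Big(W-\frac{vB_t}{\bar N}\Big)dv+O(\mathcal E).
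$$

The weights $B_t^2/(b\bar N^2)$ are nonnegative and sum to one w.h.p. Also, w.h.p., $\max_t|B_t|/\bar N\le\delta$ for a deterministic $\delta\lesssim\mathcal E$.

Substitute Stein's equation for $f'$, and use $|(w+y)f(w+y)-wf(w)|\le(1+|w|)|y|$. This yields

$$
\mathbb P(W\le x-\delta)-O(\mathcal E)\le\Phi(x)\le\mathbb P(W\le x+\delta)+O(\mathcal E).
$$

Monotonicity handles $|x|>\log n$. Hence $\mathsf d_K(W)\lesssim\mathcal E$.

It remains to compare $N$ with $\sqrt n\hat\sigma$. We have

$$
n\hat\sigma^2=\frac n{n-b+1}\cdot\frac1b\sum_{t=-1}^{n-b-1}\Big(B_t-\frac{bT}n\Big)^2 .
$$

Starting from $N$, dropping the incomplete blocks changes the norm by $O(\max_t\Lambda_t)$. Centering changes it by at most $\sqrt{b/n}\,|T|$, and the prefactor is $1+O(b/n)$. By Lemma 6, $\sqrt n\hat\sigma/N=1+O(\mathcal E)$ w.h.p. Therefore $T/(\sqrt n\hat\sigma)=W+O(\mathcal E)$ w.h.p., and (2) follows. ∎

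## Appendix E. Proofs of the lower bounds

Let $\Xi_j$ be a simple symmetric random walk started at zero.

**Proof of Proposition 1.** Take an integer $2\le r\le\sqrt n/2$. The state performs a simple random walk from 0 and is absorbed at $\pm r$, at time $t$. Before absorption, $Y_k$ is its increment. Afterwards, $Y_k$ is an independent uniform sign, multiplied by $1/2$ at $+r$ and by $1$ at $-r$. There are $2r+1$ states, and $V_n\ge n/4$.

By symmetry, the event $\{t>n\}$ contributes nothing to $\mathbb E\operatorname{sign}M_n$. Given $t\le n$, the conditional expectation of the sign is

$$
\tfrac12\big\{\mathbb P(-2r<\Xi_{n-t}\le2r)-\mathbb P(-r<\Xi_{n-t}\le r)\big\}\ge\tfrac12\mathbb P(r<\Xi_{n-t}\le2r).
$$

By Stirling's formula, this is at least $cr/\sqrt n$ when $t\le n/2$. Since $\mathbb Et=r^2\le n/4$, that event has probability at least $1/2$. Take $r=\lfloor(S-1)/2\rfloor$. ∎

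**Proof of Proposition 2.** Use the same source with $r=\lfloor\sqrt n/2\rfloor$. Set $Z_k=(X_k,Y_k)$, $\mathbf A=1$ and $\mathbf b(Z_k)=Y_k$. Then A1 and A2 hold with $\theta^\star=0$, $\tau=\eta=H=a=1$ and $\sigma_0=1/2$.

By (1), summation by parts and (9), w.h.p.,

$$
n\bar\theta_n-M_n=\sum_{k=1}^n\frac{\theta_{k-1}-\theta_k}{\alpha_k}=O(n^{\gamma/2}).
$$

For small fixed $\delta$, we also have $\mathbb P(|M_n|\le\delta\sqrt n)\le C\delta+o(1)$. On $\{t>n\}$, this follows from the central limit theorem for $\Xi_n$. On $\{t\le n\}$, the event requires $\Xi_{n-t}$ to lie among at most $4\delta\sqrt n+1$ integers of modulus at least $r/2$. By unimodality, $\mathbb P(\Xi_j=i)\le1/|i|$, which gives the bound.

The preceding proof shows that $\mathbb E\operatorname{sign}M_n\ge c$. Hence $\liminf_n\mathbb P(\bar\theta_n>0)>1/2$. Take $x=0$ in the definition of $\mathrm{Err}_n$. ∎

**Proof of Proposition 3.** Here $\pi(\mathbf A)=2$ and the noise has variance one, so $\Sigma_\infty=1/4$. With $q_k=q_k^{[0,n-1]}$,

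$$
n\bar\theta_n=\sum_{k=1}^{n-1}q_k\mathbf b(Z_k)+O(1).
$$

The weights $q_k$ are bounded and independent of the signs.

Put $\ell=n^\gamma\log^2n$. Suppose that $n/\log n\le k<n-\ell$ and that the chain does not switch in $(k,k+\ell]$. The steps on this interval are $(1+o(1))\alpha_k$, so summing the geometric series gives $q_k=1/A_k+o(1)$. The expected fraction of all other indices tends to zero.

The fraction of time spent in each state tends to $1/2$ in probability. Hence

$$
\frac1n\sum_kq_k^2\to\frac12\Big(1+\frac19\Big)=\frac59
$$

in probability. Lindeberg's theorem, applied conditionally on the chain, completes the proof. ∎
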